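# Additive wavelet kernel regression on a curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the additive part of the wavelet kernel ANOVA model when the design lies on a curve. The wavelets are those of Daubechies with $N\ge2$ vanishing moments, and the kernel has smoothness index $s$. If $s\ge N$, an additive function in the model is determined on the whole cube by its values on any analytic curve whose coordinate functions are distinct and have range $[0,1]$. This statement fails for $s<N$.

We obtain three quantitative results on smooth arcs where no velocity vanishes and no ratio of two velocities is a power of two. In all three, the components are taken modulo polynomial relations of degree less than $N$. First, the $k$th smallest nonzero eigenvalue of the Gram matrix at resolution $J$ has order $(k2^{-J})^{2N}$. Second, with $n$ equispaced noisy observations, the minimax squared error for the components over the unit ball of the kernel space has order $1$, $1/\log n$ or $n^{-(s-N)/s}$, according as $s<N$, $s=N$ or $s>N$. Third, if the velocities are rationally independent almost everywhere, the unpenalized least squares decomposition of a smooth signal converges to the minimizer of a quadratic functional of the $N$th derivatives, which we identify.

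**Keywords:** Wavelet, Reproducing kernel, Additive model, Concurvity, Minimax rate, Homogenization.

## 1. Introduction

Suppose that we observe
$$y_i=\sum_{l=1}^d f_l(x_{il})+\epsilon_i,\qquad i=1,\dots,n,$$
where $d\ge2$, $\boldsymbol x_i\in[0,1]^d$, and the errors are independent centred Gaussian variables of variance $\sigma^2>0$. The wavelet kernel ANOVA (WK-ANOVA) of Touzani and Busby, which builds on Amato et al. (2006), places each main effect $f_l$ in the reproducing kernel Hilbert space (RKHS) of a wavelet kernel. It accepts any design, and its theory controls the fitted values at the design points. We ask what this model says about the individual main effects when the design lies on a curve.

One expects it to say nothing. If $x_2=g(x_1)$, then $w(x_2)-w(g(x_1))$ vanishes on the design for every function $w$. This is the exact concurvity of Buja et al. (1989), and the usual theory excludes it. Stone (1985) assumes a design density bounded above and below. Wahl (2014) weakens this to a positive angle between the component spaces. Ferrere et al. (2026) treat dependent designs for which these spaces form a direct sum. For additive wavelet models on irregular designs, Haris et al. (2019) bound the prediction error rather than the error in each component. On an arc with monotone coordinates, the $L^2$ component spaces all coincide.

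A Daubechies expansion, however, carries a fine oscillation tied to the dyadic grid of its own input. We show that these oscillations cannot cancel on a smooth arc where no velocity vanishes and no ratio of two velocities is a power of two. This has two kinds of consequences.

For functions in the RKHS, concurvity on such arcs reduces to polynomial relations exactly when the index $s$ reaches the number $N\ge2$ of vanishing moments. We find the minimax rate for the components, and we deduce a uniqueness theorem on analytic curves. For $s\ge N$ the RKHS contains no nonconstant smooth function, so this does not contradict the classical obstruction.

For a smooth signal the components are not identifiable, but least squares still selects a decomposition. When the velocities are rationally independent almost everywhere, we identify its limit. The unpenalized fit behaves as if it penalized the $N$th derivatives of the components.

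The closest results on wavelets concern grids that are commensurable. Local linear independence on one grid was proved by Lemarié and Malgouyres (1991) and strengthened by Dobrić et al. (2001). Ma and Petersen (2014) prove finite linear independence for oversampled systems. Jaffard and Krim (2021) and Garrigós et al. (2022) show that shifted Haar systems together detect smoothness that a single one does not. We need a stable estimate for any number of grids that are dilated, reflected and bent relative to each other. We derive it from a Liouville-type lemma by a scaling argument in the style of Simon (1997). The limit of least squares is then found by the two-scale convergence of Nguetseng (1989) and Allaire (1992).

Section 2 recalls the facts on wavelets that we use. Section 3 treats stability, uniqueness and estimation, and Section 4 treats least squares. Examples follow in Section 5. The proofs are collected at the end.

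## 2. Daubechies wavelets and their kernel

### 2.1. Multiresolution spaces

Fix $N\ge2$. Let $\phi,\psi$ be a real orthonormal Daubechies scaling function and wavelet with $N$ vanishing moments. Any real spectral factor is allowed, so symlets are included. Write $e(x)=\exp(2\pi\mathrm ix)$ and $\hat f(\xi)=\int f(x)e(-x\xi)\,dx$.

We use the following facts from Daubechies (1992, Chapters 6 and 7). The functions $\phi,\psi$ are compactly supported and Hölder continuous of order $1/2$. Moreover,
$$\hat\phi(\xi)=(1-e(-\xi))^Nh(\xi),\qquad h(\xi)=\frac{\hat\eta(\xi)}{(2\pi\mathrm i\xi)^N},\qquad \hat\eta(\xi)=\prod_{j\ge1}L(2^{-j}\xi).\tag{1}$$
Here $\eta$ is a compactly supported distribution, and $L$ is a real polynomial of degree $N-1$ in $e(-\xi)$ with $L(0)=1$. It satisfies $|L(\xi)|^2=B(\sin^2\pi\xi)$, where
$$B(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k,\qquad (1-y)^NB(y)+y^NB(1-y)=1.\tag{2}$$
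In particular, on $\mathbb R$ we have $|\hat\eta|\ge1$, and $\hat\eta'/\hat\eta$ is bounded. Orthonormality gives $\sum_m|h(m+1/2)|^2=4^{-N}$. Since $h'/h$ is bounded outside any neighbourhood of $0$,
$$\sup_\xi\sum_{m\in\mathbb Z:\,|\xi+m|\ge\delta}|h(\xi+m)|^2<\infty\qquad\text{for every }\delta>0.\tag{3}$$

Let $V_j$ be the space of all sums $\sum_k\alpha_k\phi(2^jx-k)$ on $\mathbb R$, and let $P_j$ be the usual projection onto it. These spaces are nested and contain the space $\mathcal P$ of polynomials of degree less than $N$. Jackson's inequality bounds $v-P_jv$ by $C2^{-jN}$ times the norm of $v^{(N)}$, both in $L^2$ and in $L^\infty$. With $(\nabla\alpha)_k=\alpha_k-\alpha_{k-1}$, formula (1) gives
$$\Big(\sum_k\alpha_k\phi(\cdot-k)\Big)^{(N)}=\sum_k(\nabla^N\alpha)_k\,\eta(\cdot-k).\tag{4}$$

The function $\Theta=P_0(x^N/N!)-x^N/N!$ is continuous and $1$-periodic. It is orthogonal to $\phi$, so it has mean zero. By (4), its Fourier coefficient at $m\ne0$ is $h(m)\neq0$. For smooth $v$, Taylor's formula gives the standard expansion (Sweldens and Piessens, 1994)
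$$2^{jN}(P_jv-v)(x)=v^{(N)}(x)\,\Theta(2^jx)+O(2^{-j}),\tag{5}$$
locally uniformly in $x$.

### 2.2. The kernel space

Let $\psi_{j,k}$ be the periodized wavelets, and let $s>1/2$. The kernel
$$1+\sum_{j\ge0}\sum_{k=0}^{2^j-1}4^{-js}\psi_{j,k}(x)\psi_{j,k}(y)$$
generates a space $\mathcal H_\Gamma$ of continuous $1$-periodic functions, with norm
$$\|f\|_\Gamma^2=\langle f,1\rangle^2+\sum_{j,k}4^{js}\langle f,\psi_{j,k}\rangle^2 .$$
Writing $\|\cdot\|_2$ for the norm of $L^2(0,1)$, we have
$$\sum_{J\ge0}4^{Js}\|f-P_Jf\|_2^2\le C\|f\|_\Gamma^2.\tag{6}$$
The identification of $\mathcal H_\Gamma$ with a Sobolev space requires $s$ to be below the regularity of $\psi$. We impose no such restriction. By (5) and (6), $\mathcal H_\Gamma$ contains all smooth periodic functions if $s<N$, and only the constant ones if $s\ge N$. It always contains the finite wavelet expansions.

## 3. The additive model on a curve

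### 3.1. Definition

A $C^\infty$ map $g:[0,1]\to\mathbb R^d$ is an *admissible arc* if, for all $t$ and all $l\ne m$,
$$g_l'(t)\ne0,\qquad g_l'(t)/g_m'(t)\notin 2^{\mathbb Z}=\{2^k:k\in\mathbb Z\}.$$
Negative ratios are always allowed. Put $I_l=g_l([0,1])$. For a tuple $f=(f_1,\dots,f_d)$ with $f_l\in L^2(I_l)$, define
$$Tf=\sum_lf_l\circ g_l,\qquad \|f\|^2=\sum_l\|f_l\circ g_l\|_2^2 .$$

Wavelets cannot detect the *polynomial relations*
$$\mathcal N=\{p\in\mathcal P^d:Tp=0\},$$
so we measure components by $\|f\|_*=\inf_{p\in\mathcal N}\|f-p\|$. If $1$ and the functions $g_l^r$, $1\le r<N$, are linearly independent, then $\mathcal N$ consists only of constants with sum zero.

Let $\mathbb V_J=\prod_lV_J|_{I_l}$. If the arc lies in $(0,1)^d$, periodized wavelets give the same space for large $J$. Let $\mathbb W=\prod_lH^N(I_l)$, and put
$$\omega_J(f)=\inf_{w\in\mathbb W}\big(\|f-w\|+2^{-JN}\|w^{(N)}\|\big).$$
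This is equivalent to the sum of the $N$th order $L^2(I_l)$ moduli of smoothness of the $f_l$ at step $2^{-J}$ (DeVore and Lorentz, 1993, Chapter 6, Theorem 2.4).

Positive constants $c,C$ may depend on the wavelet, the arc, $s$ and $\sigma$, but not on $J$ or $n$.

### 3.2. Stability, uniqueness and estimation

The eigenvalues in our first theorem are, up to centring, the variances of the additive principal components of Donnell et al. (1994).

**Theorem 3.1.** *Let $g$ be an admissible arc. There is $J_0$ such that, for $J\ge J_0$ and $f\in\mathbb V_J$,*
$$\omega_J(f)+2^{-JN}\|f\|_*\le C\|Tf\|_2.\tag{7}$$
*In particular, the kernel of $T$ on $\mathbb V_J$ is $\mathcal N$. The nonzero eigenvalues $\mu_1\le\mu_2\le\cdots$ of $\|Tf\|_2^2$ relative to $\|f\|^2$ on $\mathbb V_J$ all satisfy*
$$c\,(k2^{-J})^{2N}\le\mu_k\le C\,(k2^{-J})^{2N}.$$

The next theorem does not require admissibility. Velocities may vanish, and their ratios may cross powers of two.

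**Theorem 3.2.** *Let $g$ be real analytic on a neighbourhood of $[0,1]$, with $g_l([0,1])=[0,1]$ for every $l$. If $s\ge N$, the following are equivalent:*

*(i) the functions $g_1,\dots,g_d$ are distinct;*

*(ii) every function $\sum_lf_l(x_l)$ with $f_l\in\mathcal H_\Gamma$ that vanishes on $g([0,1])$ vanishes on $[0,1]^d$.*

*If $s<N$ and $g_1(t)=t$, then (ii) is false.*

Now suppose that $y_i=Tf(i/n)+\epsilon_i$, and write $\|f\|_\Gamma^2=\sum_l\|f_l\|_\Gamma^2$. Let $\hat f_n$ minimize
$$\sum_{i=1}^n\{y_i-Tv(i/n)\}^2+\|v\|_\Gamma^2\quad\text{over }v\in\mathcal H_\Gamma^d.\tag{8}$$
This is the initial quadratic step of WK-ANOVA, with smoothing parameter $1/n$, no truncation of the kernel, and constants included in the penalty.

**Theorem 3.3.** *Let $g$ be an admissible arc in $[0,1]^d$, and put*
$$r_n=\begin{cases}1,&1/2<s<N,\\ 1/\log n,&s=N,\\ n^{-(s-N)/s},&s>N.\end{cases}$$
*For all large $n$,*
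$$c\,r_n\le\inf_{\tilde f}\sup_{\|f\|_\Gamma\le1}\mathbb E\|\tilde f-f\|_*^2\le\sup_{\|f\|_\Gamma\le1}\mathbb E\|\hat f_n-f\|_*^2\le C\,r_n,$$
*where the infimum is over all estimators.*

These theorems rest on two lemmas. The first concerns straight lines, and the second transfers it to arcs.

**Lemma 3.4.** *Let $a_l\ne0$ and $b_l$ be real, with $a_l/a_m\notin2^{\mathbb Z}$ for $l\ne m$. Let $v_l\in V_0$ have coefficients of polynomial growth. If $\sum_lv_l(a_lx+b_l)$ is a polynomial on $\mathbb R$, then every $v_l$ belongs to $\mathcal P$.*

**Lemma 3.5.** *Let $g$ be an admissible arc. For all large $J$, all $f\in\mathbb V_J$ and all polynomials $q$ of degree less than $2N$,*
$$\omega_J(f)\le C\|Tf-q\|_2+C2^{-J(N+1)}\|f\|.$$

## 4. The decomposition selected by least squares

### 4.1. Definition

Call $a\in\mathbb R^d$ *independent* if its coordinates are linearly independent over $\mathbb Q$. A *line of direction $l$* is a set $\Lambda=\nu+\mathbb Z\mathbf e_l\subset\mathbb Z^d$. For independent $a$, define
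$$h_\Lambda(\nu)=\mathbf 1_\Lambda(\nu)\,h(\nu\cdot a/a_l),\qquad \nu\in\mathbb Z^d\setminus\{0\}.$$
By (3), this vector belongs to $\ell^2=\ell^2(\mathbb Z^d\setminus\{0\})$. Write $h_l$ for the vector attached to the axis $\mathbb Z\mathbf e_l$. It lists the Fourier coefficients of $\Theta(a_lx)$, the oscillation produced by input $l$. The other $h_\Lambda$ are the oscillations available to cancel it.

Let $\mathcal C_a$ be the closed span of the $h_\Lambda$ with $0\notin\Lambda$. Let $\Pi_a$ be the orthogonal projection onto $\mathcal C_a^\perp$, and set
$$A(a)_{lm}=\langle\Pi_ah_l,\Pi_ah_m\rangle.$$
This matrix is real, because $h(-\xi)=\overline{h(\xi)}$. It is bounded uniformly in $a$, because $\|h_l\|_{\ell^2}=\|\Theta\|_2$. It is measurable in $a$, because $z^TA(a)z$ is an infimum of countably many Borel functions.

If $g'(t)$ is independent for almost every $t$, define on $\mathbb W$
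$$\mathcal E(u,v)=\int_0^1\sum_{l,m}A(g'(t))_{lm}\,u_l^{(N)}(g_l(t))\,v_m^{(N)}(g_m(t))\,dt .$$

### 4.2. Convergence

**Theorem 4.1.** *The matrix $A(a)$ is positive definite for every independent $a$. Let $g$ be an admissible arc with $g'(t)$ independent for almost every $t$, and let $F\in C^\infty[0,1]$.*

*(i) The functional $\mathcal E(u,u)$ has a minimizer $u^*$ on $\{u\in\mathbb W:Tu=F\}$, unique modulo $\mathcal N$.*

*(ii) If $f^J$ minimizes $\|F-Tf\|_2$ over $\mathbb V_J$, then, as $J\to\infty$,*
$$\|f^J-u^*\|_*\to0,\qquad 4^{JN}\|F-Tf^J\|_2^2\to\mathcal E(u^*,u^*).$$

*(iii) Let $y_i=F(i/n)+\epsilon_i$, and let $Y=y_i$ on $((i-1)/n,i/n]$. If $\tilde f^J$ minimizes $\|Y-Tf\|_2$ over $\mathbb V_J$, then $\mathbb E\|\tilde f^J-u^*\|_*^2\to0$ whenever $J\to\infty$ and $4^{JN}/n\to0$.*

## 5. Examples

### 5.1. Example 1

For $s\ge N$, Theorem 3.2 shows that an additive function in the model is determined by its values on the curve $(t,t^2,\dots,t^d)$. The same holds for $(t,1-t)$, the design of a mixture of two ingredients. In the second case the conclusion depends on the asymmetry of Daubechies wavelets. It is false for the Haar system, whose spaces are invariant under reflection.

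### 5.2. Example 2

The arc $g(t)=(t,\exp(-t))$ is admissible, and its velocity is independent except at countably many points. Its only polynomial relations are the constants $(c,-c)$. Theorems 3.1, 3.3 and 4.1 therefore apply to the two components, up to the usual additive constant.

### 5.3. Example 3

Let $g(t)=b+ta$ with $a$ independent, and put $\mathbf a=(a_1^N,\dots,a_d^N)^T$. With $z_l=u_l^{(N)}\circ g_l$, the constraint $Tu=F$ gives $\mathbf a^Tz=F^{(N)}$. Minimizing $z^TA(a)z$ pointwise yields, modulo $\mathcal N$,
$$u_l^*\circ g_l=\pi_lF,\qquad \pi_l=\frac{a_l^N\,(A(a)^{-1}\mathbf a)_l}{\mathbf a^TA(a)^{-1}\mathbf a},\qquad\sum_l\pi_l=1 .$$
Thus least squares assigns to each input a fixed multiple of the signal, determined by the wavelet and the direction of the segment alone.

## 6. Conclusion

On an admissible arc, a Daubechies additive model at high resolution has no exact concurvity beyond polynomial relations. Separating its components is instead an ill-posed problem of degree $N$. This accounts for the threshold $s=N$, the minimax rate, and the implicit penalty in least squares.

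Our constants come from compactness arguments and are not explicit. Where a ratio of velocities crosses a power of two, we prove uniqueness but no rate. We have not analysed the nonnegative garrote step of WK-ANOVA.

## Proofs

The proofs of Lemmas 3.4 and 3.5 use none of the theorems.

**Proof of Theorem 3.1.** Suppose that the bound on $\|f\|_*$ fails. Then there are $J\to\infty$ and $f\in\mathbb V_J$ with $f\perp\mathcal N$, $\|f\|=1$ and $2^{JN}\|Tf\|_2\to0$. Lemma 3.5 gives $2^{JN}\omega_J(f)\to0$. By Poincaré's inequality, the distance from $f$ to $\mathcal P^d$ tends to zero. A subsequence therefore converges to some $p\in\mathcal P^d$ with $Tp=0$, $p\perp\mathcal N$ and $\|p\|=1$, which is impossible.

To complete (7), apply Lemma 3.5 to the projection of $f$ onto $\mathcal N^\perp$ and use the bound just proved.

For any tuple of locally square integrable functions on $\mathbb R$, applying (7) to $P_Jf$ gives
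$$\omega_J(f)+2^{-JN}\|f\|_*\le CD_J(f),\qquad D_J(f)=\|Tf\|_2+\|f-P_Jf\|.\tag{9}$$

Let $\mathcal S_m$ be the space of tuples that are piecewise in $\mathcal P$ on $m$ equal subintervals of each $I_l$. It has dimension $dNm$. If $f\perp\mathcal S_m$, then
$$\|f\|\le\|f-w\|+Cm^{-N}\|w^{(N)}\|\qquad\text{for all }w\in\mathbb W.$$
Take $X_k=\mathcal S_m^\perp$ with $m=\lfloor(k-1)/(dN)\rfloor$, or the whole space if $m=0$. Then $X_k$ has codimension less than $k$ and does not depend on $J$. By (9),
$$\|f\|_*\le C(2^J/k)^ND_J(f)\qquad\text{for }f\in X_k,\ J\ge J_0,\ 2^J\ge k.\tag{10}$$
The min–max principle gives the lower bound on $\mu_k$ for $k\le2^J$. Larger $k$ follow by monotonicity, since $\dim\mathbb V_J\le C2^J$.

For the upper bound, fix $0\ne b\in C_c^\infty(0,1)$. For $w$ in the span of the functions $b(mt-i)$, $0\le i<m$, put
$$u=(w\circ g_1^{-1},\,-w\circ g_2^{-1},\,0,\dots,0),\tag{11}$$
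extended by zero. Then $Tu=0$, and Jackson's inequality gives $\|u-P_Ju\|\le C(m2^{-J})^N\|u\|$. If $m\le c2^J$, the tuples $P_Ju$ thus form an $m$-dimensional space on which $\|Tf\|_2\le C(m2^{-J})^N\|f\|$. Take $m=k+\dim\mathcal N$. For the remaining $k$, use $\mu_k\le d$. □

**Proof of Theorem 3.2.** Let $s\ge N$. We first prove that breakpoints are removable: if $v\in\mathcal H_\Gamma$ agrees with an element of $\mathcal P$ on each side of $x_0$, then the two polynomials are equal.

Otherwise, near $x_0$,
$$v=p+\sum_{i=r}^{N-1}c_i(x-x_0)_+^i,\qquad p\in\mathcal P,\quad c_r\ne0 .$$
Put $v_j(x)=2^{jr}c_r^{-1}(v-p)\big(2^{-j}(x+\lfloor2^jx_0\rfloor)\big)$. Along a subsequence, $v_j\to v_\infty=(x-\theta)_+^r$ in $L^2_{\rm loc}$ for some $\theta$. On any compact set, the $L^2$ norm of $v_j-P_0v_j$ is at most $C2^{j(r+1/2)}\|v-P_jv\|_2$, which tends to zero by (6). Hence $v_\infty\in V_0$.

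The coefficients $\alpha_k$ of $v_\infty$ vanish far to the left and are polynomial in $k$, of degree less than $N$, far to the right. So $\nabla^N\alpha$ has finite support. By (4), the entire function $\xi^{N-1-r}e(-\theta\xi)$ equals $\hat\eta$ times a trigonometric polynomial. But $L$ has a complex zero $\zeta\neq0$, and $\hat\eta(2\zeta)=0$. This contradiction proves removability.

Assume (i), and suppose that $Tf=0$. An identity $g_l'=2^kg_m'$ with $l\ne m$ would force $k=0$ and $g_l=g_m$, because the ranges are equal. So no such identity holds.

Delete from $(0,1)$ the finitely many zeros of the $g_l'$, and let $U$ be one of the remaining open intervals. By analyticity, the points where some ratio $g_l'/g_m'$, $l\ne m$, lies in $2^{\mathbb Z}$ do not accumulate in $U$. Each closed subinterval avoiding them gives an admissible arc. On that arc, (6) and (9) give
$$\|f\|_*\le C2^{JN}\|f-P_Jf\|\to0.$$
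By removability, $f_l$ agrees with an element of $\mathcal P$ on all of $g_l(U)$. The finitely many intervals $g_l(U)$ cover $[0,1]$ except for finitely many points. By removability again, the periodic function $f_l$ is a polynomial on $\mathbb R$, hence constant. The constants sum to zero, which proves (ii).

If $g_l=g_m$, then $f_l=-f_m=\psi_{0,0}$ contradicts (ii). Finally, let $s<N$ and $g_1(t)=t$. Take a nonconstant smooth periodic $f_2$ vanishing near $g_2(0)$ and $g_2(1)$, and put $f_1=-f_2\circ g_2$. Both belong to $\mathcal H_\Gamma$, so (ii) fails. □

**Proof of Theorem 3.3.** Let $J_1$ be the largest integer with $4^{J_1s}\le n$.

*Upper bound.* Equip $\mathcal H_\Gamma^d$ with the inner product
$$\mathcal Q(v,w)=\sum_iTv(i/n)\,Tw(i/n)+\langle v,w\rangle_\Gamma .$$
The normal equations for (8) read
$$\mathcal Q(\hat f_n-f,v)=\sum_i\epsilon_iTv(i/n)-\langle f,v\rangle_\Gamma .$$
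For $\|f\|_\Gamma\le1$, the right side has second moment at most $(1+\sigma^2)\mathcal Q(v,v)$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of the compact form $\|\cdot\|_*^2$ relative to $\mathcal Q$. Expanding in its eigenvectors bounds the risk by $(1+\sigma^2)\sum_k\kappa_k$.

On the subspace $\{P_jv=0\}$, of codimension $d2^j$, we have $\|v\|^2\le C4^{-js}\|v\|_\Gamma^2$. Hence $\kappa_k\le Ck^{-2s}$, which settles the case $s<N$.

Let $s\ge N$. The level $j$ part of $v_l$ has Hölder-$1/2$ seminorm at most $C2^{j(1-s)}\|v\|_\Gamma$. So that of $Tv$ is at most $C\|v\|_\Gamma$, and
$$n\|Tv\|_2^2\le C\mathcal Q(v,v).$$
Put $J_2=J_1$ if $s>N$, and $J_2=\lceil J_1/2\rceil$ if $s=N$. In both cases $\sum_{J=J_2}^{J_1}4^{J(s-N)}\ge c/r_n$. For $k\le2^{J_2}$ and $v\in X_k$, square (10), multiply by $4^{J(s-N)}$ and sum over $J_2\le J\le J_1$. With (6), this gives
$$r_n^{-1}\|v\|_*^2\le Ck^{-2N}\big(n\|Tv\|_2^2+\|v\|_\Gamma^2\big)\le Ck^{-2N}\mathcal Q(v,v).$$
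Thus $\kappa_k\le Cr_nk^{-2N}$ for $k\le2^{J_2}$. The remaining eigenvalues sum to at most $C2^{-J_2(2s-1)}\le Cr_n$.

*Lower bound.* Take $u$ as in (11) with $w=b$, and periodize it. Then $\|u\|_*>0$. Put $M^2=\sum_{j=0}^{J_1}4^{j(s-N)}$, which has order $1/r_n$. Jackson's inequality gives $\|P_{J_1}u\|_\Gamma\le CM$. So $f^\pm=\pm cM^{-1}P_{J_1}u$ lie in the unit ball, and $\|f^+-f^-\|_*^2\ge cr_n$ for large $n$. Since $Tu=0$,
$$\|Tf^\pm\|_\infty\le C2^{-J_1N}/M\le C2^{-J_1s}\le Cn^{-1/2}.$$
The Kullback–Leibler divergence between the two laws of the data is therefore bounded. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives a minimax risk of at least $c\|f^+-f^-\|_*^2$. □

**Proof of Lemma 3.4.**

*Step 1: an invariant of the filter.* Since $L$ has no real zero, it is a constant multiple of
$$e(k_0\xi)\prod_{i=1}^{N-1}\big(1-w_ie(\varsigma_i\xi)\big),\qquad k_0\in\mathbb Z,\quad 0<|w_i|<1,\quad \varsigma_i=\pm1 .$$
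Thus $L'/L=\text{const}+\sum_{k\ne0}2\pi\mathrm ik\,\lambda(k)e(k\xi)$, where
$$\lambda(k)=-\frac1{|k|}\sum_{i:\,\varsigma_i=\operatorname{sgn}k}w_i^{|k|}.$$
Set $\lambda=0$ outside $\mathbb Z\setminus\{0\}$, and define $\Sigma(\omega)=\sum_{j\in\mathbb Z}\lambda(2^j\omega)$ for $\omega\ne0$. This function is invariant under doubling and vanishes outside the dyadic rationals. We claim that it is not even.

The zeros of $B$ are the numbers $(2-w_i-w_i^{-1})/4$. They are simple, because (2) shows that $((1-y)^NB)'$ is a nonzero multiple of $y^{N-1}(1-y)^{N-1}$, and $B(0)B(1)\ne0$. Also, $B(y)$ and $B(1-y)$ have no common zero by (2), and $w\mapsto-w$ corresponds to $y\mapsto1-y$. Hence the numbers $w_i^2$ are distinct.

Let $w=\max|w_i|$. For odd $r>0$,
$$\Sigma(r)-\Sigma(-r)=-r^{-1}\sum_i\varsigma_iw_i^r+O(w^{2r}).$$
The Vandermonde matrix of the $w_i^2$ is invertible. So among any $N-1$ consecutive odd $r$, one satisfies $|\sum_i\varsigma_iw_i^r|\ge cw^r$. Taking $r$ large proves the claim.

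It follows that, for real $\kappa\neq0$,
$$\Sigma(\kappa\,\cdot)=\Sigma\quad\Longrightarrow\quad\kappa\in2^{\mathbb Z}.\tag{12}$$
Indeed, choose $r$ with $\Sigma(r)\ne0$. Then $\kappa^kr$ is a dyadic rational for every $k\in\mathbb Z$, so $\kappa\in\pm2^{\mathbb Z}$. The minus sign would make $\Sigma$ even.

*Step 2: a minimal relation.* By (4), the Fourier transform of the $N$th derivative of $v_l(a_lx+b_l)$ is $S_l=G_lM_l$. Here $G_l(\xi)=\hat\eta(\xi/a_l)$, and $M_l$ is $e(b_l\xi/a_l)$ times a distribution of period $a_l$. The sum $\sum_lS_l$ is supported at $0$. Suppose that some $S_l$ are nonzero, and discard the others.

Enumerate the numbers $b_l/a_l$ and $2^{-j}/a_l$, $j\ge0$, as $\theta_1,\theta_2,\dots$, and put
$$\delta(\tau)=\sum_i2^{-i}|e(\theta_i\tau)-1|.$$
This function is subadditive and almost periodic, and $\delta(0)=0$. Hence every set $\{\delta<\varepsilon\}$ meets all sufficiently long intervals. Call a sequence $(\tau_k)$ *null* if $\delta(\tau_k)\to0$. There are null sequences tending to $+\infty$.

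Along a null sequence, $M_l(\cdot+\tau_k)\to M_l$ as distributions. The translates of
$$\frac{G_l'}{G_l}(\xi)=\sum_{j\ge1}\frac{2^{-j}}{a_l}\,\frac{L'}{L}\Big(\frac{2^{-j}\xi}{a_l}\Big)\tag{13}$$
converge uniformly to $G_l'/G_l$, with all derivatives. As $G_l(0)=1$, integration gives
$$S_l(\cdot+\tau_k)/G_l(\tau_k)\to S_l\quad\text{as distributions.}\tag{14}$$

Translate $\sum_lS_l$ along a null sequence tending to infinity, divide by the length of the vector $(G_l(\tau_k))_l$, and pass to a subsequence. By (14), the $S_l$ are linearly dependent.

As in the classical proof of the independence of characters, take a nontrivial relation $\sum z_lS_l=0$ with as few terms as possible. It has at least two terms, and among relations involving only these terms it is unique up to a factor. Translate it along any null sequence. By (14), each limit point of the normalized vector $(z_lG_l(\tau_k))_l$ is again a relation, hence proportional to $(z_l)_l$. So for two indices $l\ne m$ occurring in the relation, the quotient $Q=G_l/G_m$ satisfies $Q(\tau_k)\to1$ along every null sequence.

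*Step 3: uniformity.* Given $\varepsilon\in(0,1/2)$, choose $\varepsilon'$ so that $|Q-1|<\varepsilon$ on $\{\delta<2\varepsilon'\}$. Choose $H$ so that each interval $[\xi,\xi+H]$ contains a point $\xi'$ with $\delta(\xi')<\varepsilon'$. With $q=Q'/Q$,
$$\frac{Q(\xi+\tau_k)}{Q(\xi)}=\frac{Q(\xi'+\tau_k)}{Q(\xi')}\exp\Big(-\int_\xi^{\xi'}\{q(x+\tau_k)-q(x)\}\,dx\Big).$$
Along a null sequence the right side is $1+O(\varepsilon)+o(1)$, uniformly in $\xi$. Hence the principal logarithm $\Psi_k$ of the left side tends to zero uniformly.

*Step 4: conclusion.* By (13), the mean value of $q(\xi)e(-\omega\xi)$ for $\omega\ne0$ is $2\pi\mathrm i\omega\beta(\omega)$, where
$$\beta(\omega)=\sum_{j\ge1}\{\lambda(2^ja_l\omega)-\lambda(2^ja_m\omega)\}.$$
Since $\Psi_k'=q(\cdot+\tau_k)-q$, integration by parts gives
$$|e(\omega\tau_k)-1|\,|\beta(\omega)|\le\|\Psi_k\|_\infty\qquad\text{for all }\omega\ne0.$$
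Fix $\omega\neq0$ and a null sequence $\tau_k\to\infty$. Choose $j_k$ with $2^{-j_k}|\omega|\tau_k\in[1/4,1/2]$. The last inequality gives $\beta(2^{-j_k}\omega)\to0$. Since $j_k\to\infty$, this limit also equals $\Sigma(a_l\omega)-\Sigma(a_m\omega)$. As $\omega$ was arbitrary, (12) gives $a_l/a_m\in2^{\mathbb Z}$, a contradiction. Hence all $S_l$ vanish. □

**Proof of Lemma 3.5.** For an interval $U\subset[0,1]$, put
$$\|f\|_U^2=\sum_l\int_U|f_l\circ g_l|^2,\qquad E(U)=\inf_{p\in\mathcal P^d}\|f-p\|_U .$$
Let $KU$ denote the concentric interval of length $K|U|$. The maps $g_l$ are bi-Lipschitz. So for $p\in\mathcal P^d$ and $U\subset U'\subset[0,1]$,
$$c\,(|U'|/|U|)^{1/2}\|p\|_U\le\|p\|_{U'}\le C\,(|U'|/|U|)^N\|p\|_U.\tag{15}$$

*Step 1: a local estimate.* We claim that for every $\varepsilon>0$ there is an integer $R\ge1$ such that
$$E(U)\le\varepsilon\max_{1\le K\le R}\frac{E(KU)}{K^{N+2}}+R\|Tf-q\|_{L^2(RU)}+R|U|^{N+1}\|f\|_U\tag{16}$$
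whenever $J\ge R$, $f\in\mathbb V_J$, $\deg q<2N$, $|U|\le2^{-J}$ and $RU\subset[0,1]$. The maximum is over integers $K$.

Suppose not, and take a counterexample for each $R$, normalized by $E(U)^2=|U|$. Write $f=p+v$, with $p\in\mathcal P^d$ optimal on $U$. Comparing $p$ with the optimal tuple on $KU$ and using (15), we obtain
$$\|v\|_{KU}\le CK^NE(KU)\le C\varepsilon^{-1}K^{2N+2}|U|^{1/2},\qquad K\le R.\tag{17}$$

Let $t_U$ be the centre of $U$, and choose $j\ge J$ with $1/2<2^j|U|\le1$. Put
$$\gamma_l(x)=2^jg_l(t_U+|U|x)-\lfloor2^jg_l(t_U)\rfloor .$$
Then $\gamma_l^{(r)}=O(|U|^{r-1})$ for $r\ge1$. Along a subsequence, $\gamma_l(x)\to a_lx+b_l$ locally uniformly, and the $a_l$ satisfy the hypothesis of Lemma 3.4.

In the variable $x$, the functions $v_l\circ g_l$ and $p_l\circ g_l$ become $\tilde v_l\circ\gamma_l$ and $\tilde p_l\circ\gamma_l$, with $\tilde v_l\in V_0$ and $\tilde p_l\in\mathcal P$. The coefficients of $\tilde v_l$ are its inner products with the $\phi(\cdot-k)$. By (17), along a further subsequence, $\tilde v_l$ converges locally uniformly to some $v_l^\infty\in V_0$ with coefficients of polynomial growth. On $[-1/2,1/2]$, the tuple $(v_l^\infty(a_lx+b_l))_l$ has norm one and is orthogonal to $\mathcal P^d$.

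The failure of (16) shows that the coefficients of $\tilde p_l$ are $O(R^{-1}|U|^{-N-1})$. Each term of $(\tilde p_l\circ\gamma_l)^{(2N)}$ contains a product of $i\le N-1$ derivatives of $\gamma_l$, of total order $2N$. This product is $O(|U|^{2N-i})=O(|U|^{N+1})$. Hence $(\tilde p_l\circ\gamma_l)^{(2N)}\to0$ locally uniformly.

The failure of (16) also shows that the rescaled function $Tf-q$ tends to zero in $L^2_{\rm loc}$. Therefore the $2N$th distributional derivative of $\sum_lv_l^\infty(a_lx+b_l)$ vanishes. Lemma 3.4 gives $v^\infty\in\mathcal P^d$, a contradiction. This proves (16).

*Step 2: absorption.* Take $J$ large in terms of $R$. Set $t_0=1/2$ and, for $i\ge0$,
$$t_{i+1}=t_i+\min\Big(2^{-J-1},\frac{1-t_i}{16R}\Big),\qquad t_{-i}=1-t_i .$$
Put $U_i=[t_{i-1},t_{i+1}]$ and $\varrho=1-1/(16R)$. Consecutive gaps have ratio between $\varrho$ and $\varrho^{-1}$, so gaps at most $8R$ places apart differ by a factor of at most two. In particular,
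$$KU_i\subset\bigcup_{|k|\le2K}U_{i+k}\subset(0,1)\qquad\text{for }K\le R.$$

Let $E_i=E(U_i)$, attained at $p^i$. Then $\|p^{i+1}-p^i\|_{[t_i,t_{i+1}]}\le E_i+E_{i+1}$. Telescoping and using (15), we find
$$E(KU_i)\le CK^N\sum_{|k|\le2K}E_{i+k},$$
with $C$ independent of $R$. For $U=U_i$, the first term on the right of (16) is thus at most $C\varepsilon\sum_k(1+|k|)^{-2}E_{i+k}$.

We have $\sum E_i^2\le2\|f\|^2<\infty$, and the intervals $RU_i$ have overlap $O(R)$. Fix $\varepsilon$ small, which fixes $R$. Taking $\ell^2$ norms in (16) and absorbing the first term gives
$$\Big(\sum_iE_i^2\Big)^{1/2}\le C\|Tf-q\|_2+C2^{-J(N+1)}\|f\|.\tag{18}$$

*Step 3: the endpoints.* Let $i_0$ be the first index with $1-t_{i_0}\le8R2^{-J}$. From there on, the gaps decrease geometrically with ratio $\varrho$. Apply both inequalities of (15) to $p^{m+1}-p^m$, with $U'=[t_m,1]$. For $i\ge i_0$, this gives
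$$\|f-p^{i_0}\|_{U_i}\le E_i+C\sum_{i_0\le m<i}\varrho^{(i-m)/2}(E_m+E_{m+1}).$$
By Young's inequality, $E([t_{i_0-1},1])^2\le C\sum E_i^2$. The same holds at the other end.

These two end intervals and the $U_i$ with $|i|<i_0$ cover $[0,1]$, and consecutive ones overlap in length $2^{-J-1}$. Differences of order $N$ annihilate $\mathcal P$. Hence the $N$th modulus of smoothness of each $f_l$ at step $c2^{-J}$, and so also at step $2^{-J}$, is at most $C(\sum E_i^2)^{1/2}$. The lemma follows from (18). □

**Proof of Theorem 4.1.** Constants may now depend on $F$. We use the continuous function
$$Z(\xi,y)=\sum_ke(\xi(k-y))\,\phi(y-k).$$
It has period one in $y$, with Fourier coefficients $\hat\phi(\xi+m)=(1-e(-\xi))^Nh(\xi+m)$ for $\xi\notin\mathbb Z$.

*Step 1: positivity.* Let $a$ be independent, $z\in\mathbb R^d$, and let $\zeta$ be a finite combination of vectors $h_\Lambda$ with $0\notin\Lambda$. For such a line $\Lambda=\nu+\mathbb Z\mathbf e_l$, the number $\xi=\nu\cdot a/a_l$ is not an integer. The function $e(\xi y)Z(\xi,y)$ belongs to the complexification of $V_0$. At $y=a_lx$, its Fourier coefficients at the frequencies $\nu'\cdot a$ form a nonzero multiple of $h_\Lambda$.

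So there are bounded $v_l$ in the complexified $V_0$ such that the almost periodic function $\sum_l(z_l\Theta+v_l)(a_lx)$ has coefficient sequence $\sum_l z_lh_l+\zeta$. Apply Lemma 3.5 to the admissible arc $t\mapsto ta$, with
$$f_l(x)=z_l\frac{x^N}{N!}+2^{-JN}(z_l\Theta+\operatorname{Re}v_l)(2^Jx)\in V_J,\qquad q(t)=\sum_lz_l\frac{(a_lt)^N}{N!}.$$
Since $f_l\to z_lx^N/N!$, weak lower semicontinuity and Parseval's identity for almost periodic functions give
$$|z|\le\liminf_J2^{JN}\omega_J(f)\le C_a\Big\|\sum_lz_lh_l+\zeta\Big\|_{\ell^2}.$$
The infimum over $\zeta$ yields $|z|^2\le C_a^2\,z^TA(a)z$.

*Step 2: a closure property.* Fix an independent $a$. Suppose that $\zeta\in\ell^2$ equals $\sum_{\Lambda\not\ni0}\gamma_\Lambda h_\Lambda$ coordinatewise, with $\sum|\gamma_\Lambda|^2<\infty$. We show that $\zeta\in\mathcal C_a$. This needs proof because $h$ has a pole at $0$.

Call $\nu\ne0$ *central* if $\nu\cdot a/a_1\in[-1/2,1/2)$. A line of direction $1$ contains exactly one central point if it misses $0$, and none otherwise. Every line contains boundedly many central points. At a central point,
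$$|h(\nu\cdot a/a_1)|\ge c,\qquad |h(\nu\cdot a/a_l)|\le C|h(\nu\cdot a/a_1)|.\tag{19}$$
For any sequence $x$, define coordinatewise
$$\mathcal Rx=x-\sum_{\nu\text{ central}}\frac{x(\nu)}{h(\nu\cdot a/a_1)}\,h_{\nu+\mathbb Z\mathbf e_1}.$$
If $x\in\ell^2$, this orthogonal series converges in $\ell^2$ by (3) and (19). Hence $x-\mathcal Rx\in\mathcal C_a$.

Let $\zeta_l$ be the part of the formal sum coming from lines of direction $l$. Then $\mathcal R\zeta_1=0$. For $l\ge2$, the sequence $\mathcal R\zeta_l$ vanishes at central points. At all other points $|\nu\cdot a|\ge|a_1|/2$. So (3) and (19) give
$$\|\mathcal R\zeta_l\|_{\ell^2}^2\le C\sum|\gamma_\Lambda|^2 .$$
Apply this bound to the tails of $\gamma$. It shows that $\mathcal R\zeta$ is a limit of vectors $\mathcal R\zeta'$, where $\zeta'$ runs through finite partial sums. These vectors lie in $\mathcal C_a$. Hence so does $\mathcal R\zeta$, and so does $\zeta$.

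*Step 3: compactness.* We may take $f^J\perp\mathcal N$. Let $u^0=(F\circ g_1^{-1},0,\dots,0)$, extended smoothly. Comparison with $P_Ju^0$ shows that
$$r^J=2^{JN}(Tf^J-F)$$
is bounded in $L^2$. Applying (7) to $f^J-P_Ju^0$ gives $\|f^J\|\le C$ and $\omega_J(f^J)\le C2^{-JN}$. By Rellich's theorem, every subsequence has a further subsequence along which $f^J\to u\in\mathbb W$ in $L^2$, with $Tu=F$. We work along it and extract again as needed. Put $z_l=u_l^{(N)}\circ g_l$.

*Step 4: two-scale limits.* Let $\chi_\nu(t)=e(2^J\nu\cdot g(t))$. For $\nu\ne0$ we have $\nu\cdot g'\ne0$ almost everywhere, so $\chi_\nu\to0$ weakly. Extract weak limits $r^J\overline{\chi_\nu}\rightharpoonup\rho_\nu$. Testing $r^J$ against finite sums $\sum\varphi_\nu\chi_\nu$, whose cross terms vanish in the limit, gives $\sum_\nu\|\rho_\nu\|_2^2<\infty$.

Let $W(t,y)$ be continuous and $1$-periodic in $y$, with Fourier coefficients $W_m(t)$. Uniform approximation by Fejér means shows that
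$$\int_0^1 r^J\,\overline{\chi_\nu\,W(t,2^Jg_l(t))}\,dt\to\int_0^1\sum_m\rho_{\nu+m\mathbf e_l}\overline{W_m}\,dt.\tag{20}$$

Write $f_l^J=\sum_k\alpha_{l,k}\phi(2^J\cdot-k)$, and put
$$c_{l,k}=2^{JN}(\nabla^N\alpha_l)_k,\qquad t_{l,k}=g_l^{-1}(2^{-J}k).$$
Keep only those $k$ for which $2^{-J}k\in I_l$ is at distance at least $2N2^{-J}$ from the ends. Bessel's inequality, applied to the $N$th difference of $f_l^J$ with step $2^{-J}$, gives $2^{-J}\sum_kc_{l,k}^2\le C$. The measure
$$2^{-J}\sum_k\frac{c_{l,k}\,\overline{\chi_\nu(t_{l,k})}}{|g_l'(t_{l,k})|}\,\delta_{t_{l,k}}$$
depends on $\nu$ only through $\Lambda=\nu+\mathbb Z\mathbf e_l$. Extract a weak limit $\gamma_\Lambda$.

For $\nu\notin\mathbb Z\mathbf e_l$ and continuous $\varphi$, we have
$$2^{-J}\sum_k\varphi(t_{l,k})\chi_\nu(t_{l,k})\to0.$$
To see this, put $\xi=\nu\cdot g'/g_l'$, so that $\chi_\nu(t_{l,k+1})=\chi_\nu(t_{l,k})e(\xi(t_{l,k}))+o(1)$. Shifting $k$ proves the assertion for continuous multiples of $e(\xi)-1$. These are dense in $L^1$, because $\xi\notin\mathbb Z$ almost everywhere.

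Now test against finitely many continuous $\varphi_\Lambda$, with all $\Lambda$ of direction $l$. By the Cauchy–Schwarz inequality and the vanishing of cross terms,
$$\Big|\sum_\Lambda\int\varphi_\Lambda\,d\gamma_\Lambda\Big|^2\le C\sum_\Lambda\|\varphi_\Lambda\|_2^2 .$$
So the $\gamma_\Lambda$ are functions, and $\sum_\Lambda\|\gamma_\Lambda\|_2^2<\infty$.

*Step 5: the form of the residual.* We claim that, almost everywhere,
$$\gamma_{\mathbb Z\mathbf e_l}=z_l,\qquad \rho_\nu=\sum_l\gamma_{\nu+\mathbb Z\mathbf e_l}\,h(\nu\cdot g'/g_l')\quad(\nu\ne0).\tag{21}$$

By (4), $(f_l^J)^{(N)}=\sum_kc_{l,k}\eta(2^J\cdot-k)$ on compact subsets of the interior of $I_l$, for large $J$. Let $\Phi$ be real and smooth, and let $b$ be smooth with compact support in that interior. Taylor expansion at $x_k=2^{-J}k$ gives
$$\int(f_l^J)^{(N)}\,b\,e(-2^J\Phi)=2^{-J}\sum_kc_{l,k}\,b(x_k)\,\hat\eta(\Phi'(x_k))\,e(-2^J\Phi(x_k))+O(2^{-J}),\tag{22}$$
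where the integral is a distributional pairing. The choice $\Phi=0$ proves the first identity in (21).

For the second, take $\varphi\in C_c^\infty(0,1)$ supported where $\nu\cdot g'\ne0$. Repeated integration by parts gives $2^{JN}\int F\varphi\overline{\chi_\nu}\to0$. In the contribution of $f_l^J$ to $\int r^J\varphi\overline{\chi_\nu}$, substitute $x=g_l(t)$, and put
$$\Phi=(\nu\cdot g)\circ g_l^{-1},\qquad \tilde\varphi=(\varphi/|g_l'|)\circ g_l^{-1}.$$
Since $\Phi'\ne0$ on the support of $\tilde\varphi$, comparing powers of $2^{-J}$ determines smooth $b_0,\dots,b_N$, supported there, with $b_0=\tilde\varphi/(2\pi\mathrm i\Phi')^N$ and
$$2^{JN}\tilde\varphi\,e(-2^J\Phi)=\Big(-\frac d{dx}\Big)^N\Big[\sum_{i=0}^N2^{-Ji}b_i\,e(-2^J\Phi)\Big]+O(2^{-J}).$$
Integrate against $f_l^J$, which is bounded in $L^2$, and apply (22). Only $b_0$ contributes to the limit, which is
$$\int\varphi\,\gamma_{\nu+\mathbb Z\mathbf e_l}\,h(\nu\cdot g'/g_l')\,dt.$$
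This proves (21).

Let $\rho(t)=(\rho_\nu(t))_{\nu\ne0}$ and $a=g'(t)$. By (21) and Step 2,
$$\rho(t)-\sum_lz_l(t)h_l\in\mathcal C_a\qquad\text{for almost every }t.\tag{23}$$

*Step 6: the normal equations.* The residual $r^J$ is orthogonal to $T\mathbb V_J$. Let $\Lambda=\nu+\mathbb Z\mathbf e_l$ miss $0$, let $\xi=\nu\cdot g'/g_l'$, and let $\varphi\in C_c(0,1)$. Then $r^J$ is orthogonal to
$$\sum_k\varphi(t_{l,k})\chi_\nu(t_{l,k})\,\phi(2^Jg_l(t)-k)=\varphi(t)\chi_\nu(t)\,Z(\xi(t),2^Jg_l(t))+o(1),$$
where the error is uniform in $t$. Since $\xi\notin\mathbb Z$ almost everywhere, (20) gives $\rho(t)\perp h_\Lambda$ for almost every $t$. Together with (23), this yields
$$\rho(t)=\sum_lz_l(t)\,\Pi_{g'(t)}h_l .$$

For a smooth tuple $v$, orthogonality, (5) and (20) now give
$$-2^{JN}\langle r^J,Tv\rangle=2^{JN}\langle r^J,T(P_Jv-v)\rangle\to\mathcal E(u,v).\tag{24}$$
Thus $\mathcal E(u,v)=0$ for smooth $v$ with $Tv=0$. Such tuples are dense in $\mathbb W\cap\ker T$, since one may approximate $v_2,\dots,v_d$ and solve for $v_1$. Hence $u$ minimizes $\mathcal E(u,u)$ subject to $Tu=F$.

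By Step 1, the difference of two minimizers has vanishing $N$th derivatives, so it lies in $\mathcal N$. This proves (i). Taking $v=u^0$ in (24) gives
$$\|r^J\|_2^2\to\mathcal E(u,u^0)=\mathcal E(u,u).$$
The limits do not depend on the subsequence, which proves (ii).

*Step 7: noise.* The least squares map from $L^2(0,1)$ to $\mathbb V_J\cap\mathcal N^\perp$ is linear. By Theorem 3.1, its squared Hilbert–Schmidt norm is $\sum_k\mu_k^{-1}\le C4^{JN}$. Also, $\|\mathbb EY-F\|_2\le C/n$, and the covariance operator of $Y$ has norm at most $\sigma^2/n$. Therefore
$$\mathbb E\|\tilde f^J-f^J\|_*^2\le C4^{JN}/n,$$
and (iii) follows from (ii). □

## References

Allaire, G., 1992. Homogenization and two-scale convergence. SIAM Journal on Mathematical Analysis 23, 1482–1518.

Amato, U., Antoniadis, A., Pensky, M., 2006. Wavelet kernel penalized estimation for non-equispaced design regression. Statistics and Computing 16, 37–56.

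Buja, A., Hastie, T., Tibshirani, R., 1989. Linear smoothers and additive models. Annals of Statistics 17, 453–510.

Daubechies, I., 1992. Ten lectures on wavelets. SIAM.

DeVore, R. A., Lorentz, G. G., 1993. Constructive approximation. Springer.

Dobrić, V., Gundy, R. F., Hitczenko, P., 2001. Stability properties for a compactly supported prescale function. arXiv:math/0110187.

Donnell, D. J., Buja, A., Stuetzle, W., 1994. Analysis of additive dependencies and concurvities using smallest additive principal components. Annals of Statistics 22, 1635–1668.

Ferrere, B., Gamboa, F., Loubes, J.-M., 2026. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Garrigós, G., Seeger, A., Ullrich, T., 2022. Haar frame characterizations of Besov-Sobolev spaces and optimal embeddings into their dyadic counterparts. arXiv:2209.02630.

Haris, A., Simon, N., Shojaie, A., 2019. Wavelet regression and additive models for irregularly spaced data. arXiv:1903.04631.

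Jaffard, S., Krim, H., 2021. Regularity properties of Haar frames. Comptes Rendus Mathématique 359, 1107–1117.

Lemarié, P. G., Malgouyres, G., 1991. Support des fonctions de base dans une analyse multi-résolution. Comptes Rendus de l'Académie des Sciences, Série I 313, 377–380.

Ma, J., Petersen, P., 2014. Linear independence of compactly supported separable shearlet systems. arXiv:1404.1690.

Nguetseng, G., 1989. A general convergence result for a functional related to the theory of homogenization. SIAM Journal on Mathematical Analysis 20, 608–623.

Simon, L., 1997. Schauder estimates by scaling. Calculus of Variations and Partial Differential Equations 5, 391–407.

Stone, C. J., 1985. Additive regression and other nonparametric models. Annals of Statistics 13, 689–705.

Sweldens, W., Piessens, R., 1994. Asymptotic error expansion of wavelet approximations of smooth functions II. Numerische Mathematik 68, 377–401.

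Touzani, S., Busby, D. Multivariate wavelet kernel regression method. Preprint, IFP Energies nouvelles.

Tsybakov, A. B., 2009. Introduction to nonparametric estimation. Springer.

Wahl, M., 2014. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
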